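# A derivative-free projection method with the optimal asymptotic rate for Lipschitz monotone equations with convex constraints and almost every right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free projection methods for a monotone equation $E(x)=b$ on a closed convex set $P$ are known to converge linearly when $E$ is Lipschitz continuous and an error bound holds. We present a randomized projection method that keeps this guarantee and converges for every solvable problem with a continuous monotone map. Our main result needs neither an error bound nor a differentiability assumption. For every locally Lipschitz monotone $E$ and Lebesgue almost every $b\in E(P)$, the error after $m$ evaluations of $E$ is almost surely at most $m^{-(1/2-o(1))m}$. Hence $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations give accuracy $\varepsilon$. The $o(1)$ term depends on the problem and on the run, but the constant 2 does not. We prove that no deterministic or randomized method improves this constant on the whole class, and that the exceptional set of right-hand sides cannot be removed. Finally, we obtain the same rate, for almost every solvable right-hand side, for inclusions given by the sum of a Lipschitz monotone map and a maximal monotone operator.

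**Keywords:** monotone equations; projection method; superlinear convergence; square function; evaluation complexity

**Mathematics Subject Classification:** 65H10, 65K05, 65Y20, 90C56

## 1. Introduction

Optimality conditions, equilibrium models and signal recovery problems lead to systems of the form

$$E(x)=b,\qquad x\in P, \tag{1.1}$$

where $P\subseteq\mathbb R^n$ is nonempty, closed and convex, and $E:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. The vector $b$ is usually absorbed into $E$. We display it because we compare the worst right-hand side with a typical one. Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and "almost every" refers to Lebesgue measure.

Solodov and Svaiter [2] introduced the hyperplane projection technique for monotone equations, and Wang et al. [3] adapted it to convex constraints. Recently, Abdullahi et al. [1] combined it with a double step length and a scalar approximation of the Broyden matrix. Their main results are global convergence for Lipschitz monotone maps [1, Theorem 3.9] and Q-linear convergence of the distance to the solution set under a local error bound [1, Theorem 3.11]. It is known that global convergence does not require Lipschitz continuity; see [2] and, for a recent spectral method, Hamiss et al. [4]. Cutting-plane methods need no error bound, and their cost is polynomial in $n$ and $\ln(1/\varepsilon)$ [5, 6].

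Faster convergence has been obtained by assuming more regularity. Zhou and Toh [7] proved superlinear convergence of a Newton-type method for smooth monotone equations under an error bound. Qi and Sun [8] treated semismooth equations with nonsingular generalized Jacobians. For methods that use only values of $E$, Lin et al. [9] proved a local rate of the form $(C/k)^{k/2}$ for Broyden's method at a nonsingular solution. Jiang and Mokhtari [10] obtained a rate of this form with a globally convergent method for strongly monotone maps. Both rates require a Lipschitz condition on the Jacobian.

Another line of work concerns typical problems. Mignot [11] proved that monotone operators are differentiable almost everywhere in the interior of their domains. Applied to $E^{-1}$, this gives an error bound for almost every solvable right-hand side; see Drusvyatskiy and Lewis [12] for a related result in convex optimization. However, differentiability at a point provides no rate for the linearization error. In one dimension, Graf et al. [13] and Novak et al. [14] improved on bisection on average, for particular probability measures on the function.

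We show that the Lipschitz and monotonicity assumptions of [1] already allow an explicit superlinear rate, for every map and almost every right-hand side. To our knowledge, both this rate and the matching lower bound are new. The contributions are as follows:

- We give a randomized derivative-free method that converges whenever (1.1) is solvable. It is Q-linearly convergent under local Lipschitz continuity and an error bound. Thus it retains both conclusions of [1] for every $b$ (Theorems 3.3 and 3.5).
- If $E$ is locally Lipschitz, then for almost every $b\in E(P)$ the error after $m$ evaluations is almost surely at most $m^{-(1/2-o(1))m}$. For merely continuous $E$, this holds for $b=E(x^*)$ at almost every $x^*\in P$ where $E'(x^*)$ is nonsingular (Theorem 3.10).
- The exponent $1/2$ is optimal in every dimension, even for strongly monotone Lipschitz maps. For a prescribed $b$, no method is superlinear on all such maps (Theorem 4.1).
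- The rate extends to inclusions $b\in E(v)+T(v)$ with $E$ Lipschitz and monotone and $T$ maximal monotone, for almost every solvable $b$. This covers variational inequalities with active constraints (Theorem 5.1).

Section 2 describes the method, and Section 3 analyzes its convergence. Section 4 proves the lower bounds. Section 5 treats inclusions, and Section 6 concludes.

## 2. Motivation and algorithm description

Write $F=E-b$ and $r_k=\|F(x_k)\|$. Let $P^\times$ be the solution set of (1.1), $P_P$ the projection onto $P$, $\mathbb B$ the closed unit ball, and $e_1,\dots,e_n$ the coordinate vectors.

The method is motivated by a result from harmonic analysis that goes back to Stein and Zygmund [15] and Dorronsoro [16]. Around almost every point, a Lipschitz map has a linear approximation on each ball of radius $2^{-j}$, and the relative errors are square summable in $j$. At most of the first $k$ scales the relative error is therefore at most of order $k^{-1/2}$. This suggests reducing the residual by about that factor in iteration $k$.

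There are two difficulties. The approximation errors are controlled only on average over each ball, so we randomize the evaluation points. Also, the approximating matrix changes with the scale, so we recompute it whenever a step fails.

### 2.1. Derivation of the trial point

Define the decreasing sequence

$$\tau_k=\frac{\ln(k+8)}{4\sqrt{k+8}}<\frac14,\qquad k\ge0. \tag{2.1}$$

Let $\zeta_0,\xi_0,\zeta_1,\xi_1,\dots$ be independent and uniformly distributed in $\mathbb B$. A new linear model consists of a base point $u_k$ and a matrix $B_k$ given by

$$u_k=x_k+r_k\zeta_k,\qquad B_ke_i=\frac{F(u_k+r_ke_i)-F(u_k)}{r_k},\quad i=1,\dots,n. \tag{2.2}$$

The trial point $y_k$ solves the linearized equation with a random residual:

$$F(u_k)+B_k(y_k-u_k)=\tau_kr_k\xi_k. \tag{2.3}$$

If the trial point is rejected, we take a projection step of the type used in [1–3].

**Algorithm 1: Projection step from $x_k$.**

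1. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$F(x_k-\alpha F(x_k))^\top F(x_k)\ge\tfrac12r_k^2. \tag{2.4}$$
2. Set $z_k=x_k-\alpha_kF(x_k)$ and return
$$x_{k+1}=P_P[x_k-\delta_kF(z_k)],\qquad \delta_k=\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|^2}.$$

**Algorithm 2: Randomized chord method with projection steps.**

**Input.** Choose $x_0\in P$ and $\Delta>0$, and set $k=0$.

**Step A.** If $r_k=0$, stop.

**Step B.** If $k=0$ or iteration $k-1$ was unsuccessful, compute $u_k$ and $B_k$ from (2.2). Otherwise set $u_k=x_k$ and $B_k=B_{k-1}$.

**Step C.** If $B_k$ is nonsingular, compute $y_k$ from (2.3) and evaluate $F(y_k)$.

**Step D.** If $y_k$ exists, $y_k\in P$, $\|y_k-x_k\|\le\Delta/(k+1)^2$, and

$$\|F(y_k)\|\le2\tau_kr_k, \tag{2.5}$$

set $x_{k+1}=y_k$ and call the iteration *successful*. Otherwise compute $x_{k+1}$ by Algorithm 1 and call the iteration *unsuccessful*.

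**Step E.** Increase $k$ by one and go to Step A.

**Remark 2.1.** A successful iteration that follows a successful one costs a single evaluation of $E$. Difference Jacobians and their reuse are classical [17], and (2.3) is an inexact Newton equation in the sense of [18]. Safeguards based on summable displacements are also standard; see, for example, [19]. What is particular to Algorithm 2 is the randomization together with the schedule (2.1).

## 3. Analysis of convergence

We begin with the guarantees that hold for every right-hand side and every outcome of the random vectors. Their proofs follow the usual arguments for projection methods.

**Assumption 3.1.**

(R1) The set $P^\times$ is nonempty.

(R2) The map $E$ is continuous on $\mathbb R^n$.

(R3) $(E(x)-E(y))^\top(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

Under (R2) and (R3), $E$ is maximal monotone, so $P^\times$ is closed and convex [20, Chapter 12].

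**Lemma 3.2.** *Under (R1)–(R3), Algorithm 1 is well defined when $r_k>0$, and for every $\bar x\in P^\times$ its output satisfies*

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\frac{\alpha_k^2r_k^4}{4\|F(z_k)\|^2}. \tag{3.1}$$

*Proof.* By continuity, (2.4) holds for small $\alpha$, and it implies $F(z_k)\ne0$. Monotonicity gives

$$F(z_k)^\top(x_k-\bar x)\ge F(z_k)^\top(x_k-z_k)\ge\tfrac12\alpha_kr_k^2.$$

Since $P_P$ is nonexpansive, $\|x_{k+1}-\bar x\|\le\|x_k-\delta_kF(z_k)-\bar x\|$. Expanding the square yields (3.1). ∎

**Theorem 3.3.** *Under (R1)–(R3), Algorithm 2 either stops at a solution of (1.1) or generates a sequence converging to one.*

*Proof.* Suppose that it does not stop. For each $\bar x\in P^\times$, Lemma 3.2 and Step D give

$$\|x_{k+1}-\bar x\|\le\|x_k-\bar x\|+\Delta/(k+1)^2.$$

Hence $\|x_k-\bar x\|$ converges, and $x_k$, $r_k$, $z_k$ and $F(z_k)$ are bounded.

Suppose that $\liminf r_k>0$. Since $\tau_k\to0$, only finitely many iterations are successful. Uniform continuity of $F$ on bounded sets keeps $\alpha_k$ away from zero. Then (3.1) decreases $\|x_k-\bar x\|^2$ by a fixed amount for all large $k$, which is impossible.

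Thus some accumulation point belongs to $P^\times$. Taking it as $\bar x$ shows that the whole sequence converges. ∎

### 3.1. Convergence rate under an error bound

Let $\bar x$ be the limit in Theorem 3.3.

**Assumption 3.4.** At least one of the following holds:

(a) $E$ is Lipschitz near $\bar x$, and there is $p>0$ such that $p\operatorname{dist}(x,P^\times)\le\|F(x)\|$ for all $x\in P$ near $\bar x$.

(b) $E$ is Fréchet differentiable at $\bar x$, and $E'(\bar x)$ is nonsingular.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.4, $D_k=\operatorname{dist}(x_k,P^\times)$ converges Q-linearly to zero, and the number of evaluations per iteration is bounded.*

*Proof.* There are $p>0$ and $\theta\ge1$ such that, for all large $k$ and all $\alpha\in(0,1]$,

$$pD_k\le r_k\le\theta D_k,\qquad \|F(x_k-\alpha F(x_k))-F(x_k)\|\le(\theta\alpha+\tfrac14)r_k. \tag{3.2}$$

This is immediate in case (a). In case (b), $\bar x$ is an isolated solution and $r_k$ is comparable to $\|x_k-\bar x\|$. The difference in (3.2) then equals $-\alpha E'(\bar x)F(x_k)+o(r_k)$, uniformly in $\alpha$.

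By (3.2), every $\alpha\le1/(4\theta)$ satisfies (2.4). Thus $\alpha_k\ge1/(8\theta)$, which bounds the number of evaluations. Also $\|F(z_k)\|\le3\theta r_k$. In an unsuccessful iteration, (3.1) applied to the solution nearest to $x_k$ gives

$$D_{k+1}^2\le\Big(1-\frac{p^2}{(48\theta^2)^2}\Big)D_k^2.$$

In a successful iteration, $D_{k+1}\le(2\theta\tau_k/p)D_k$, and $\tau_k\to0$. ∎

### 3.2. Regular points

Below, $\operatorname{avg}$ denotes the mean with respect to Lebesgue measure.

**Definition 3.6.** A point $x$ is *regular* for a continuous map $H:\mathbb R^n\to\mathbb R^n$ if $H$ has a nonsingular Fréchet derivative at $x$ and there are matrices $J_0,J_1,\dots$ such that

$$\sum_{j\ge0}\beta_j^2<\infty,\qquad \beta_j:=2^j\operatorname*{avg}_{\|h\|\le2^{-j}}\|H(x+h)-H(x)-J_jh\|. \tag{3.3}$$

Part (i) of the next lemma is a version of the square function theorems in [15, 16]; see also [21, Chapters I and VIII]. We include a proof of the form we need. For Rademacher's theorem, Lipschitz extension and the area formula, see [22].

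**Lemma 3.7.** *Let $H$ be continuous and differentiable almost everywhere.*

*(i) At almost every $x$, condition (3.3) holds for suitable matrices $J_j$.*

*(ii) If $H$ also maps null sets to null sets, then for almost every $b$ all points of $H^{-1}(b)$ are regular.*

*In particular, both conclusions hold for every locally Lipschitz $H$.*

*Proof.* (i) First let $g$ be Lipschitz with compact support. For $t=2^{-j}$, let $J_j(x)$ be the mean of $g'$ over $x+t\mathbb B$, and let $\beta_j^g(x)$ be the corresponding number in (3.3). The Fourier transform in $x$ of $g(x+h)-g(x)-J_j(x)h$ is

$$\big(e^{i\omega^\top h}-1-i(\omega^\top h)\mu(t\omega)\big)\hat g(\omega),\qquad \mu(\omega)=\operatorname*{avg}_{v\in\mathbb B}e^{i\omega^\top v}.$$

We have $|1-\mu(\omega)|\le\|\omega\|$, and the divergence theorem gives $|\mu(\omega)|\le n/\|\omega\|$. For $\|h\|\le t$, the multiplier is therefore at most $(n+2)\min\{t^2\|\omega\|^2,1\}$ in modulus. Summing two geometric series gives

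$$\sum_{j\ge0}4^j\min\{16^{-j}\|\omega\|^4,1\}\le3\|\omega\|^2.$$

By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int\sum_j\beta_j^g(x)^2\,dx\le3(n+2)^2\int\|g'(x)\|_F^2\,dx<\infty,$$

where $\|\cdot\|_F$ is the Frobenius norm. This proves (i) for $g$.

For general $H$, the points of differentiability are covered by the countably many compact sets

$$S=\{x\in c+\tfrac12\mathbb B:\ \|H(x+h)-H(x)\|\le l\|h\|\text{ for all }h\in\mathbb B\},\qquad c\in\mathbb Q^n,\ l\in\mathbb N.$$

Fix a nonempty $S$. The restriction $H|_S$ is Lipschitz, so it has a Lipschitz extension $g$ with compact support. Put $\delta(y)=\operatorname{dist}(y,S)$. Comparison with a nearest point of $S$ gives $\|H(y)-g(y)\|\le C\delta(y)$ whenever $\delta(y)\le1$. By Fubini's theorem, as in the classical Marcinkiewicz estimate,

$$\int_S\sum_{j\ge0}2^j\operatorname*{avg}_{\|h\|\le2^{-j}}\delta(x+h)\,dx
\le\int_{0<\delta(y)\le1}\delta(y)\sum_{j\ge0:\ 2^j\le1/\delta(y)}2^j\,dy
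\le2\operatorname{vol}\{\delta\le1\}<\infty.$$

Thus, at almost every $x\in S$, the numbers $\beta_j$ for $H$ and for $g$, formed with the same matrices, differ by a summable sequence. This proves (i).

(ii) By (i), the points that are not regular lie in the union of a null set and the set $\Sigma$ on which $H'$ exists and is singular. The null set has a null image by assumption. For each $S$, we have $g'=H'$ almost everywhere on $S$. The area formula gives

$$\operatorname{vol}H(S\cap\Sigma)=\operatorname{vol}g(S\cap\Sigma)\le\int_{S\cap\Sigma}|\det g'|=0.$$

Hence $H(\Sigma)$ is null as well. ∎

### 3.3. Convergence rate for almost every right-hand side

The next two lemmas do not use monotonicity. In them, $F$ is any continuous map, $x^*$ is a regular zero of $F$, and

$$J=F'(x^*),\qquad d_k=\|x_k-x^*\|.$$

For use in Section 5, we allow Step D to be replaced by any measurable rule based on the information available at that step. We require only that a successful iteration satisfies (2.5), sets $x_{k+1}=y_k$, and makes no evaluation in Step D.

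Let $\hat x_m$ be the latest iterate whose residual is known after $m$ evaluations. If the algorithm stops, $\hat x_m$ remains equal to the final iterate.

**Lemma 3.8.** *Suppose that $x_k\to x^*$ and that infinitely many iterations are unsuccessful. Then $B_k\to J$, the point $y_k$ exists for all large $k$, and*

$$\|y_k-x^*\|=o(d_k),\qquad \|F(y_k)\|\le(1+o(1))\|B_k(y_k-x^*)\|. \tag{3.4}$$

*Proof.* Since $J$ is nonsingular, $r_k$ is comparable to $d_k$. All points in (2.2) lie within $O(r_k)$ of $x^*$. By differentiability, the matrices computed from (2.2) tend to $J$. They are recomputed infinitely often, so $B_k\to J$.

Equation (2.3) can be written as

$$B_k(y_k-x^*)=B_k(u_k-x^*)-F(u_k)+\tau_kr_k\xi_k. \tag{3.5}$$

The right side is $o(d_k)$, which proves the first estimate. The second follows from $F(y_k)=B_k(y_k-x^*)+o(\|y_k-x^*\|)$ and the boundedness of $B_k^{-1}$. ∎

The following lemma is the main step of the paper.

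**Lemma 3.9.** *Almost surely, a run that does not stop and satisfies the conditions*

*(i) $\limsup_k d_{k+1}/d_k<1$,*

*(ii) for all large $k$, iteration $k$ is successful whenever $y_k$ exists and satisfies (2.5),*

*(iii) the number of evaluations per iteration is bounded,*

*also satisfies*

$$\|\hat x_m-x^*\|+\|F(\hat x_m)\|\le m^{-(1/2-o(1))m}\qquad(m\to\infty). \tag{3.6}$$

*Proof.* If only finitely many iterations are unsuccessful, then each late iteration costs one evaluation and satisfies $r_{k+1}\le2\tau_kr_k$. In that case (3.6) follows from

$$\sum_{k<K}\ln(1/\tau_k)=(\tfrac12-o(1))K\ln K. \tag{3.7}$$

We therefore consider runs with infinitely many unsuccessful iterations, to which Lemma 3.8 applies. The positive constants $c$ and $C$ below do not depend on the iteration. In Steps 3–5 they may depend on the run.

*Step 1: Scales.* Choose $L\ge1$ and a ball $U$ about $x^*$, of radius at most $1/(3L^3)$, on which

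$$L^{-1}\|x-x^*\|\le\|F(x)\|\le L\|x-x^*\|.$$

For $0<t\le1/(3L)$, let $j(t)\ge0$ be the integer with $2^{-j(t)-1}<3Lt\le2^{-j(t)}$. Take $J_j$ and $\beta_j$ from (3.3) at $x^*$, and put

$$R_j(x)=2^j\|F(x)-J_j(x-x^*)\|,\qquad \rho(x)=R_{j(\|x-x^*\|)}(x),\qquad \gamma_j=\sum_{i\ge0}2^{-i}\beta_{j+i},$$

with $\rho(x^*)=0$. The mean of $R_j$ over $x^*+2^{-j}\mathbb B$ is $\beta_j$. The sequence $(\gamma_j)$ is square summable by the triangle inequality in $\ell^2$. Splitting a ball into the shells on which $j(\|x-x^*\|)$ is constant gives

$$\int_{x^*+t\mathbb B}\rho(x)\,dx\le\operatorname{vol}(\mathbb B)\sum_{j\ge j(t)}2^{-jn}\beta_j\le Ct^n\gamma_{j(t)}. \tag{3.8}$$

Comparing the approximations with indices $j$ and $j+1$ on the smaller ball gives

$$\operatorname*{avg}_{h\in\mathbb B}\|(J_{j+1}-J_j)h\|\le\beta_{j+1}+2^{n+1}\beta_j.$$

The left side is a norm of the matrix $J_{j+1}-J_j$. Hence

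$$\|J_{j+1}-J_j\|\le C(\beta_j+\beta_{j+1}). \tag{3.9}$$

*Step 2: Errors at the random points.* When $x_k\in U\setminus\{x^*\}$, put

$$j_k=j(d_k),\qquad t_k=2L^2\tau_kd_k,\qquad i_k=j(t_k).$$

Then

$$d_k+2r_k\le2^{-j_k}\le6L^2r_k. \tag{3.10}$$

With $e_0=0$, define

$$V_k=\sum_{i=0}^nR_{j_k}(x_k+r_k\zeta_k+r_ke_i),\qquad W_k=\rho(y_k)\mathbf 1\{\|y_k-x^*\|\le t_k\}.$$

We define $V_k$ in this way whether or not the model is recomputed in iteration $k$. Both variables are set to zero if $x_k\notin U$ or the algorithm has stopped, and $W_k=0$ if $y_k$ does not exist.

Let $\mathcal F_k$ be generated by the random vectors with indices less than $k$, and let $\mathcal F_k'$ be generated by $\mathcal F_k$ and $\zeta_k$. Suppose that $x_k\in U\setminus\{x^*\}$. Given $\mathcal F_k$, each point in the definition of $V_k$ is uniform in a ball of radius $r_k$. By (3.10), this ball lies in $x^*+2^{-j_k}\mathbb B$ and occupies at least a fixed fraction of it. Thus

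$$\mathbb E[V_k\mid\mathcal F_k]\le C\beta_{j_k}. \tag{3.11}$$

Given $\mathcal F_k'$, and for nonsingular $B_k$, the point $y_k$ is uniform in an ellipsoid of volume $\operatorname{vol}(\mathbb B)(\tau_kr_k)^n/|\det B_k|$. Since $t_k\le2L^3\tau_kr_k$, inequality (3.8) yields

$$\mathbb E[W_k\mid\mathcal F_k']\le C|\det B_k|\,\gamma_{i_k}. \tag{3.12}$$

*Step 3: Summation of the errors.* On the runs considered, $\det B_k$ is bounded, and both $d_k$ and $t_k$ eventually decrease by at least a fixed factor in each iteration. Therefore $(j_k)$ and $(i_k)$ are eventually nondecreasing and take each value a bounded number of times. It follows that $(\beta_{j_k})$ and $(\gamma_{i_k})$ are square summable in $k$.

By (2.1), the sequence $(1/(k\tau_k))_{k\ge1}$ is also square summable. The Cauchy–Schwarz inequality gives

$$\sum_{k\ge1}\frac{\mathbb E[V_k\mid\mathcal F_k]+\mathbb E[W_k\mid\mathcal F_k']}{k\tau_k}<\infty.$$

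A series of nonnegative adapted random variables converges almost surely on the event where the series of its conditional means converges. To see this, stop just before the latter series exceeds a given integer and take expectations. Hence $\sum_k(V_k+W_k)/(k\tau_k)<\infty$ on almost all runs considered. Since $k\tau_k$ increases to infinity, Kronecker's lemma gives

$$\sum_{k\le K}(V_k+W_k)=o(K\tau_K). \tag{3.13}$$

*Step 4: Counting unsuccessful iterations.* Let $k$ be large and unsuccessful. By (ii), inequality (2.5) fails. By (3.4),

$$\|B_k(y_k-x^*)\|\ge\tfrac32\tau_kr_k.$$

Add and subtract $J_{j_k}(u_k-x^*)$ in (3.5), and use $\|u_k-x^*\|\le2^{-j_k}$ and (3.10). This gives

$$c\tau_k\le\|B_k-J_{j_k}\|+R_{j_k}(u_k). \tag{3.14}$$

Let $k'\le k$ be the latest iteration in which (2.2) was used. Then $B_k=B_{k'}$, and (2.2) and (3.10) imply $\|B_{k'}-J_{j_{k'}}\|\le CV_{k'}$.

If $k'=k$, then $R_{j_k}(u_k)\le V_{k'}$. If $k'<k$, then iteration $k-1$ was successful, so $u_k=x_k=y_{k-1}$ and

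$$d_k\le Lr_k\le2L\tau_{k-1}r_{k-1}\le t_{k-1}.$$

In this case $R_{j_k}(u_k)=W_{k-1}$. In both cases, (3.14) implies

$$c\tau_k\le CV_{k'}+W_{k-1}+\sum_{j_{k'}\le j<j_k}\|J_{j+1}-J_j\|. \tag{3.15}$$

Every unsuccessful iteration is followed by a new model. Different large unsuccessful indices $k$ therefore have different indices $k'$ and disjoint ranges $[j_{k'},j_k)$.

Let $N_K$ be the number of unsuccessful iterations with $k<K$. Sum (3.15) over the large ones, and use $\tau_k\ge\tau_K$, (3.9) and (3.13). Since $\sum_{j\le j_K}\beta_j\le C\sqrt{j_K}$ by the Cauchy–Schwarz inequality, we obtain

$$N_K\le o(K)+C\frac{\sqrt{j_K}}{\tau_K}. \tag{3.16}$$

*Step 5: Counting evaluations.* Given a large $m$, let $K$ be the index of the iterate $\hat x_m$. By (iii) and Remark 2.1,

$$m\le K+C(N_K+1).$$

In particular $m=O(K)$. If $j_K>K(\ln K)^{3/2}$, then $\ln(1/d_K)\ge j_K\ln2\ge m\ln m$ for large $m$, which is more than we need.

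Otherwise, (3.16) and (2.1) give $N_K\le o(K)+CK(\ln K)^{-1/4}=o(K)$, and so $m\le(1+o(1))K$. For large $k$, successful iterations satisfy $d_{k+1}\le2L^2\tau_kd_k$, and the others satisfy $d_{k+1}\le d_k$. Since $\tau_k$ decreases, (3.7) gives

$$\ln(1/d_K)\ge\sum_{k<K-N_K}\ln(1/\tau_k)-CK\ge(\tfrac12-o(1))\,m\ln m.$$

Together with $r_K\le Ld_K$, this proves (3.6). ∎

We now state the main result.

**Theorem 3.10.** *Let $E:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $P$ be nonempty, closed and convex. Consider the following property of $b$:*

*(S) Problem (1.1) has a unique solution $x^*$, and for every $x_0\in P$ and $\Delta>0$, Algorithm 2 almost surely satisfies*

$$\|\hat x_m-x^*\|+\|E(\hat x_m)-b\|\le m^{-(1/2-o(1))m}\qquad(m\to\infty).$$

*Then the following statements hold.*

*(a) If $E$ is locally Lipschitz, or more generally maps null sets to null sets, then (S) holds for almost every $b\in E(P)$.*

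*(b) Without further assumptions, (S) holds for $b=E(x^*)$ at almost every $x^*\in P$ for which $E'(x^*)$ exists and is nonsingular. If $E$ is strongly monotone, this covers almost every $x^*\in P$.*

*Under (S), the number of evaluations needed to obtain a feasible point with error and residual at most $\varepsilon$ is almost surely at most*

$$(2+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0). \tag{3.17}$$

*Proof.* We first show that (S) holds whenever $b=E(x^*)$ for a regular point $x^*$ in the interior of $P$. Such a solution is isolated, and $P^\times$ is convex, so $P^\times=\{x^*\}$.

A run that stops satisfies the estimate trivially. On any other run, $x_k\to x^*$ by Theorem 3.3. Theorem 3.5, with Assumption 3.4(b), gives conditions (i) and (iii) of Lemma 3.9.

Condition (ii) is trivial if only finitely many iterations are unsuccessful. Otherwise Lemma 3.8 gives $y_k\to x^*$ and $\|y_k-x_k\|=O(d_k)$. Since $x^*$ is interior and $d_k$ decreases geometrically, the conditions $y_k\in P$ and $\|y_k-x_k\|\le\Delta/(k+1)^2$ hold for all large $k$. Thus (ii) holds, and Lemma 3.9 proves (S).

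By Mignot's theorem [11], a continuous monotone map on $\mathbb R^n$ is Fréchet differentiable almost everywhere, so Lemma 3.7 applies to $E$. The boundary of the convex set $P$ is null. Part (a) follows from Lemma 3.7(ii) after discarding the null set $E(\partial P)$. Part (b) follows from Lemma 3.7(i), and strong monotonicity makes $E'$ nonsingular wherever it exists.

Finally, (3.17) follows by solving $(\frac12-o(1))m\ln m=\ln(1/\varepsilon)$ for $m$. ∎

## 4. Optimality of the convergence rate

In this section, a *method* knows $n$, $P$ and $b$. It chooses each evaluation point in $\mathbb R^n$ as a Borel function of $b$, a random seed and the earlier values of $E$. After $m$ evaluations it produces, in the same way, an approximation $\hat x_m$, which need not have been evaluated. Storage and arithmetic are unrestricted.

Let $\mathcal C$ be the class of maps

$$E(x)=(G^{-1}(x^{(1)}),x^{(2)},\dots,x^{(n)}), \tag{4.1}$$

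where superscripts denote coordinates and all difference quotients of $G:\mathbb R\to\mathbb R$ lie in $[1,2]$. These maps are gradients of convex functions, are $1$-Lipschitz, and are strongly monotone with modulus $1/2$. If $P$ has nonempty interior, so does $E(P)$.

**Theorem 4.1.** *Fix $n\ge1$, a set $P$ and a method.*

*(a) There is $E\in\mathcal C$ such that, for almost every $b\in\mathbb R^n$, almost surely*

$$\|\hat x_m-E^{-1}(b)\|\ge\|E(\hat x_m)-b\|\ge m^{-(1/2+o(1))m}.$$

*(b) For each prescribed $b$, there is $E\in\mathcal C$ such that almost surely $\|E(\hat x_m)-b\|\ge256^{-m}$ for all large $m$.*

Already for $P=\mathbb R^n$, part (a) shows that the constant in (3.17) is optimal. Part (b) shows that "almost every" cannot be replaced by "every" in Theorem 3.10(a).

We choose $G$ at random, independently of the seed. Recursively generated random monotone functions also appear in the average-case analysis of [13]. Both parts of the theorem use the following lemma.

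**Lemma 4.2.** *Fix $b$ and compact intervals $I_0\supset I_1\supset\cdots$ containing $b^{(1)}$. Let $E\in\mathcal C$ be random. Let $(\mathcal G_g)$ be a filtration such that $\mathcal G_g$ determines the seed and the values of $G$ outside the interior of $I_g$. Suppose that there are $\mathcal G_g$-measurable variables $\pi_g$ with*

$$\Pr\big(q\in G(I_{g+1})\mid\mathcal G_g\big)\le\pi_g\quad\text{for every }\mathcal G_g\text{-measurable real }q.$$

*Suppose also that $\limsup_g g^{-1}\sum_{i<g}\pi_i\le\bar\pi$ almost surely, for a constant $\bar\pi<1$. Then for each $\lambda>1/(1-\bar\pi)$, almost surely*

$$\|E(\hat x_m)-b\|\ge\operatorname{dist}\big(b^{(1)},\partial I_{\lceil\lambda m\rceil}\big)\quad\text{for all large }m.$$

*Proof.* Fix $m$ and put $g=\lceil\lambda m\rceil$. List the first coordinates of the $m$ evaluation points, followed by that of $\hat x_m$. Let $\nu_i$ be the position of the first entry in $G(I_i)$, and let $q_i$ be that entry. If there is none, put $\nu_i=\infty$ and $q_i=0$.

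The interval $G(I_i)$, and the function $G^{-1}$ outside it, are determined by $\mathcal G_i$. All evaluations before position $\nu_i$ have their first coordinate outside this interval. Hence $\nu_i$ and $q_i$ are $\mathcal G_i$-measurable.

The indicator $Z_i$ of the event $\nu_{i+1}=\nu_i<\infty$ is $\mathcal G_{i+1}$-measurable. This event implies $q_i\in G(I_{i+1})$, so $\mathbb E[Z_i\mid\mathcal G_i]\le\pi_i$. The Azuma–Hoeffding inequality gives

$$\Pr\Big(\sum_{i<g}Z_i>\sum_{i<g}\pi_i+g^{2/3}\Big)\le\exp(-g^{1/3}/2).$$

These bounds are summable in $m$. By the Borel–Cantelli lemma, almost surely

$$\sum_{i<g}Z_i\le(\bar\pi+o(1))g<g-m\quad\text{for all large }m.$$

If $\hat x_m^{(1)}\in G(I_g)$, then $1\le\nu_0\le\dots\le\nu_g\le m+1$, which forces $\sum_{i<g}Z_i\ge g-m$. Thus $G^{-1}(\hat x_m^{(1)})\notin I_g$ for all large $m$, and the claim follows. ∎

*Proof of Theorem 4.1.* (a) For $g\ge0$, define

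$$a_g=\frac1{2\sqrt{g+3}\,\ln(g+3)},\qquad M_g=2\big\lceil\sqrt{g+3}\,\ln^2(g+3)\big\rceil,\qquad \ell_0=1,\quad \ell_{g+1}=\frac{\ell_g}{M_g}.$$

Then

$$a_g<\tfrac12,\qquad\sum_ga_g^2<\infty,\qquad a_gM_g\ge\ln(g+3),\qquad\ln(1/\ell_g)=(\tfrac12+o(1))g\ln g. \tag{4.2}$$

The intervals of generation $g$ are $[i\ell_g,(i+1)\ell_g]$, $i\in\mathbb Z$. To the intervals $I$ of all generations, attach independent variables $\eta_I$, uniform in $[-1,1]$.

Start with $G_0(t)=3t/2$. If $G_g$ is affine with slope $s_I\in(1,2)$ on an interval $I$ of generation $g$, set

$$G_{g+1}(t)=G_g(t)+\eta_Ia_g(s_I-1)(2-s_I)\operatorname{dist}(t,\partial I),\qquad t\in I. \tag{4.3}$$

Since $M_g$ is even, $G_{g+1}$ is affine on each interval of generation $g+1$. Its slopes $s_I\pm\eta_Ia_g(s_I-1)(2-s_I)$ again lie in $(1,2)$. The functions $G_g$ converge uniformly to a function $G$ with difference quotients in $[1,2]$. Moreover, $G=G_g$ at the endpoints of generation $g$.

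For irrational $b^{(1)}$, let $I_g$ be the interval of generation $g$ that contains it, and put $\vartheta_g=\operatorname{dist}(b^{(1)},\partial I_g)/\ell_g$. We claim that, for almost every $b$,

$$\vartheta_g\ge g^{-2}\text{ for all large }g,\qquad\text{and}\qquad\{g:\vartheta_g\le(\ln(g+3))^{-1/2}\}\text{ has density zero}. \tag{4.4}$$

To prove this, take $b^{(1)}$ uniform in an interval of generation zero. The first assertion follows from the Borel–Cantelli lemma. For the second, the positions of $I_{g+1}$ within $I_g$ are independent and uniform. The event $\vartheta_g\le(\ln(g+3))^{-1/2}$ is contained in an event that depends only on this position and has probability at most $2(\ln(g+3))^{-1/2}+2/M_g\to0$. The strong law of large numbers for independent bounded variables completes the proof of (4.4).

Fix $b$ satisfying (4.4). Let $\mathcal G_g$ be generated by the seed and all $\eta_I$ with $I\not\subseteq I_g$. It determines $G$ outside the interior of $I_g$. It also determines $G_g$, and hence

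$$s_g=s_{I_g},\qquad w_g=(s_g-1)(2-s_g).$$

We have $s_{g+1}-1=(s_g-1)(1+\sigma_g)$, where $\sigma_g=\pm\eta_{I_g}a_g(2-s_g)$ and the sign depends only on $b$ and $g$. The $\sigma_g$ are martingale differences with $|\sigma_g|\le a_g$. By (4.2), both $\sum\sigma_g$ and $\sum\sigma_g^2$ converge almost surely, so $s_g-1$ has a positive limit. The same argument applies to $2-s_g$. Therefore $\inf_gw_g>0$ almost surely.

Given $\mathcal G_g$, formula (4.3) shows that $G_{g+1}(b^{(1)})$ is uniform in an interval of length $2a_gw_g\vartheta_g\ell_g$. Every point of $G(I_{g+1})=G_{g+1}(I_{g+1})$ lies within $2\ell_{g+1}$ of this value. In Lemma 4.2 we may therefore take

$$\pi_g=\min\Big\{1,\frac{2}{w_g\vartheta_g\ln(g+3)}\Big\}.$$

By (4.4), almost surely $\pi_g\to0$ outside a set of density zero. Hence $\bar\pi=0$ is admissible. For each rational $\lambda>1$, Lemma 4.2, (4.2) and (4.4) give, almost surely for large $m$ and with $g=\lceil\lambda m\rceil$,

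$$\|E(\hat x_m)-b\|\ge\ell_g/g^2=m^{-(\lambda/2+o(1))m}.$$

Letting $\lambda$ decrease to $1$ proves the residual bound for almost every triple consisting of $b$, $G$ and the seed. By Fubini's theorem, some realization of $G$ has this property for almost every $b$ and almost every seed. The distance bound follows because $E$ is $1$-Lipschitz.

(b) Let $\varphi(t)=\min\{\frac14,\frac12\max\{1-|t|,0\}\}$. For independent $\eta_g$, uniform in $[-1,1]$, define

$$G(b^{(1)}+t)=\tfrac32t+\sum_{g\ge0}\eta_g16^{-g}\varphi(16^gt),\qquad I_g=b^{(1)}+[-16^{-g},16^{-g}].$$

The derivatives of the summands have disjoint supports and modulus at most $1/2$, so $E\in\mathcal C$. Let $\mathcal G_g$ be generated by the seed and $\eta_0,\dots,\eta_{g-1}$. It determines $G$ outside the interior of $I_g$.

The interval $G(I_{g+1})$ has length $3\cdot16^{-g-1}$. Given $\mathcal G_g$, its midpoint is uniform in an interval of length $16^{-g}/2$. Lemma 4.2 applies with $\pi_g=3/8$ and $\lambda=2$, and gives the bound $16^{-2m}$. Fubini's theorem again provides a fixed $G$. ∎

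## 5. Application description

The solutions covered by Theorem 3.10 lie in the interior of $P$. To treat active constraints and nonsmooth regularizers, consider

$$b\in E(v)+T(v), \tag{5.1}$$

where $E$ is monotone and Lipschitz on $\mathbb R^n$, and $T$ is maximal monotone with computable resolvents. If $T$ is the normal cone operator of $P$, then (5.1) is a variational inequality on an arbitrary closed convex set. If $E=\nabla f$ and $T=\partial\psi$, it is the optimality condition of

$$\min_v\ f(v)+\psi(v)-b^\top v.$$

This includes linear perturbations of the $\ell_1$-regularized signal recovery model in [1], with any convex data term that has a Lipschitz gradient.

Let $Q=(I+T)^{-1}$, which is nonexpansive. Following Robinson [23], we use the normal map

$$F(x)=E(Qx)+x-Qx-b. \tag{5.2}$$

One evaluation of $F$ uses one value of $E$ and one resolvent. Since $x-Qx\in T(Qx)$, the zeros of $F$ correspond to the solutions of (5.1) through $v=Qx$ and $x=v+b-E(v)$.

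Let $v_0,v_1,\dots$ be generated, as they are needed, by a deterministic method that converges to a solution of (5.1) whenever one exists. Tseng's forward–backward–forward method has this property under our assumptions [24]. Apply Algorithm 2 to (5.2), from any $x_0\in\mathbb R^n$, with Step D replaced as follows.

**Step D′.** If $y_k$ exists and $\|F(y_k)\|\le r_k/2$, set $x_{k+1}=y_k$. Otherwise set $x_{k+1}=v_t+b-E(v_t)$ for the first unused index $t$. Call the iteration successful if and only if $y_k$ exists and satisfies (2.5).

**Theorem 5.1.** *Let $E$ be monotone and Lipschitz, and let $T$ be maximal monotone. For almost every $b$ for which (5.1) is solvable, its solution $v^*$ is unique. For these $b$, the modified algorithm stops at, or converges Q-superlinearly to, the point $x^*=v^*+b-E(v^*)$. Moreover, almost surely,*

$$\|Q\hat x_m-v^*\|\le m^{-(1/2-o(1))m}.$$

*Proof.* The map $x\mapsto E(Qx)+x-Qx$ is Lipschitz and does not depend on $b$. By Lemma 3.7, for almost every $b$ all zeros of $F$ are regular, and hence isolated. Fix such a $b$ for which (5.1) is solvable.

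The operator $E+T$ is maximal monotone, so the solution set of (5.1) is convex. The zero set of $F$ is a continuous image of it and is therefore connected. Thus both sets are singletons.

Consider a run that does not stop. The residuals at the points $v_t+b-E(v_t)$ tend to zero, and every other step at least halves the residual. Hence $r_k\to0$. Also,

$$Qx_k\in(E+T)^{-1}(b+F(x_k)).$$

A maximal monotone operator on $\mathbb R^n$ has a closed graph and is locally bounded at each point where its value is nonempty and bounded [20, Chapter 12]. Applying this to $(E+T)^{-1}$ at $b$ gives $Qx_k\to v^*$. Then (5.2) gives $x_k\to x^*$.

If only finitely many iterations are unsuccessful, then $\|F(y_k)\|=o(r_k)$ by (2.5). Otherwise the same estimate follows from Lemma 3.8. In either case $x_{k+1}=y_k$ for all large $k$, and $d_{k+1}=o(d_k)$.

In particular, only finitely many $v_t$ are computed, and all conditions of Lemma 3.9 hold. The rate follows from that lemma and the nonexpansiveness of $Q$. ∎

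By Theorem 4.1 with $T=0$, the exponent $1/2$ is optimal for this class too.

## 6. Conclusions, limitation, and future work

For locally Lipschitz monotone equations, linear convergence is the best that can be guaranteed at a prescribed right-hand side, even under an error bound. For almost every solvable right-hand side, no error bound needs to be assumed, and Algorithm 2 almost surely reaches accuracy $\varepsilon$ within $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations. No method improves the constant 2 on the whole class.

**Limitations and outlook:** The rate is asymptotic. Its $o(1)$ term depends on the problem, including the dimension, and on the run. Theorem 3.10(a) gives no information when $E(P)$ is a null set, and it does not decide whether a particular $b$ is exceptional. Theorems 3.3 and 3.5 still apply in those cases under their own assumptions. Unlike the method of [1], Algorithm 2 stores an $n\times n$ matrix, and on smooth nonsingular problems Newton-type methods converge faster. We report no numerical experiments. Nonasymptotic bounds for a random right-hand side, and variants with linear storage, remain to be studied.

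## References

1. M. Abdullahi, A. S. Halilu, M. A. Saleh, A. Z. Almaymuni, S. Y. Mousavi Siamakani, T. A. Tunde, S. M. Ibrahim, Accelerated double step-length method for solving monotone nonlinear equations with convex-constraint and application, *AIMS Math.*, **11** (2026), 10908–10935.
2. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: nonsmooth, piecewise smooth, semismooth and smoothing methods*, Springer, 1999, 355–369.
3. C. Wang, Y. Wang, C. Xu, A projection method for a system of nonlinear monotone equations with convex constraints, *Math. Methods Oper. Res.*, **66** (2007), 33–46.
4. K. Hamiss, M. Alshahrani, M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.
5. A. Nemirovski, S. Onn, U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.*, **35** (2010), 52–78.
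6. I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432, 2025.
7. G. Zhou, K. C. Toh, Superlinear convergence of a Newton-type algorithm for monotone equations, *J. Optim. Theory Appl.*, **125** (2005), 205–221.
8. L. Qi, J. Sun, A nonsmooth version of Newton's method, *Math. Program.*, **58** (1993), 353–367.
9. D. Lin, H. Ye, Z. Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974, 2021.
10. R. Jiang, A. Mokhtari, Online learning guided quasi-Newton methods with global non-asymptotic convergence, arXiv:2410.02626, 2024.
11. F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.*, **22** (1976), 130–185.
12. D. Drusvyatskiy, A. S. Lewis, Generic nondegeneracy in convex optimization, *Proc. Amer. Math. Soc.*, **139** (2011), 2519–2527.
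13. S. Graf, E. Novak, A. Papageorgiou, Bisection is not optimal on the average, *Numer. Math.*, **55** (1989), 481–491.
14. E. Novak, K. Ritter, H. Woźniakowski, Average-case optimality of a hybrid secant-bisection method, *Math. Comp.*, **64** (1995), 1517–1539.
15. E. M. Stein, A. Zygmund, On the differentiability of functions, *Studia Math.*, **23** (1964), 247–283.
16. J. R. Dorronsoro, A characterization of potential spaces, *Proc. Amer. Math. Soc.*, **95** (1985), 21–31.
17. C. T. Kelley, *Iterative methods for linear and nonlinear equations*, SIAM, 1995.
18. R. S. Dembo, S. C. Eisenstat, T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.*, **19** (1982), 400–408.
19. J. Zhang, B. O'Donoghue, S. Boyd, Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations, *SIAM J. Optim.*, **30** (2020), 3170–3197.
20. R. T. Rockafellar, R. J.-B. Wets, *Variational analysis*, Springer, 1998.
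21. E. M. Stein, *Singular integrals and differentiability properties of functions*, Princeton University Press, 1970.
22. L. C. Evans, R. F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, 1992.
23. S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.*, **17** (1992), 691–714.
24. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
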